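# The Exact Convergence Rate of Mixed-Precision Training Through Wide Frozen Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A precision assignment fixes how many bits each tensor receives during training. To judge an assignment, one needs to know the best accuracy that it permits. We determine this for ridge regression through a frozen linear network whose layers have equal width and norm at most one, in the limit of large width. Each layer knows only its own weights and computes exactly. In every step, adjacent layers exchange $L$ forward and $L$ backward tensors, with $b_1,\dots,b_{2L}$ bits per element. Over all number formats, rounding rules and optimizers, the best worst-case squared error after $T$ steps is $\Lambda^{-T+o(T)}$, where

$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2}\,\Lambda\,\prod_{j=1}^{2L}\frac{4^{b_j}-1}{4^{b_j}-\Lambda}=1,\qquad 1<\Lambda<\min_j4^{b_j},$$

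and $\kappa$ bounds the condition number. Thus a $b$-bit tensor is worth exactly as much as an exact tensor that is lost with probability $4^{-b}$ and resent one step later. As $\kappa\to\infty$, the slowdown caused by low precision tends to $1+\sum_j(4^{b_j}-1)^{-1}$. In the same setting, we find the optimal static assignment and, for large depth, the least total traffic of any precision schedule fixed in advance.

## 1 Introduction

Training moves activations up a network and gradients back down. Giving these tensors fewer bits makes a step cheaper, but also makes it less useful. Lee, Sharma and Aiken (2023) formalize this as the *memory-accuracy tradeoff problem*: choose a precision for every tensor so as to maximize accuracy under a bound on the total number of bits. They prove that the problem is NP-hard and propose demoting the largest tensors first. They also point out that no analytical method predicts the accuracy of an assignment, and they leave open how close their assignments are to optimal.

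Their heuristic is motivated by a thought experiment in which every low-precision group of tensors destroys the same fraction of the information passing through it. This suggests a basic question. *Is there an exact law for what a low-precision tensor costs, whatever the number format and the optimizer?*

The difficulty is that training is interactive. A layer can correct old rounding errors, describe its weights in advance, or send bits that become meaningful only many steps later. A law that binds all algorithms must account for all such strategies.

We prove such a law in the classical setting for optimal convergence rates, a quadratic objective. A parameter vector is trained at the bottom of a frozen linear network, as in a linear model of prompt tuning. The layers have equal width and norm at most one, and the width tends to infinity before the number of steps does. Our contributions in this setting are as follows.

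- We prove a lower bound on the error of every algorithm, for every precision schedule fixed in advance (§3). It assumes nothing about how the bits are used.
- We give an algorithm that attains the resulting exponential rate for every static assignment, depth and condition number (§4).
- We derive the slowdown caused by an assignment, and solve the static tradeoff problem for the convergence rate (§5.1, §5.2).
- We show that, for large depth $L$ and high accuracy, the best schedule spends $(\frac12+o(1))\log_2L$ bits per tensor element for each step that exact training would take (§5.3).

Our budget counts the tensors passed between layers. It does not count storage or arithmetic inside a layer. This strengthens the lower bound, but it means that our algorithm is optimal for data movement and not for memory footprint.

Related work is in §2 and limitations are in §6. The two main proofs are deferred to Appendices A and B.

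## 2 Related Work

**Low-precision training** has mostly been analyzed for particular algorithms. Wang et al. (2022) quantize the changes in activations and prove convergence. Wang and Mahoney (2026) derive scaling laws for allocating bits in SGD with stochastic rounding. Tarawneh (2026) studies how the precision required by specific quantizers grows with depth. We optimize over the algorithm and the quantizer as well.

**Optimization with limited communication** goes back to Tsitsiklis and Luo (1987). Without rounding, the Chebyshev rate is optimal for high-dimensional quadratics (Nemirovski and Yudin, 1983). Arjevani and Shamir (2015) prove round lower bounds by splitting such a quadratic between two parties, and our hard instance is a random analogue of theirs. Two later results are closest to ours.

- Lin, Kostina and Hassibi (2022) obtain the contraction factor $\max\{\sigma,2^{-b}\}$, where $\sigma$ is that of gradient descent, and prove it optimal within a class of methods. One link is quantized, and one worker has access to the whole objective. When the objective is split across layers, we find that the optimal rate is strictly worse than both the unquantized rate and the rate-distortion limit.
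- He et al. (2023) prove that $\Omega((1+\omega)\sqrt\kappa\log(1/\varepsilon))$ rounds are needed with unbiased compressors of relative variance $\omega$, and match this up to logarithmic factors. Their lower bound concerns zero-respecting algorithms and an adversarial compressor. Ours covers all protocols and gives the exact exponent.

**Rate-distortion theory** gives the limits of one quantized matrix product (Ordentlich and Polyanskiy, 2024). Yang, Grover and Kar (2017) show that distortion accumulates when a sum is computed along a network, at a cost per link that is logarithmic in its length. Domanovitz et al. (2023) analyze a linear relaying scheme on a line of Gaussian channels. Its error obeys an open, undamped version of our recursion (3). There the recursion describes one scheme, whereas here it bounds all schemes.

**Techniques** that we borrow include error feedback (Seide et al., 2014), Peaceman–Rachford splitting (Lions and Mercier, 1979), orthogonal dilation (Halmos, 1950), random spherical codes (Sakrison, 1968), and the entropy-power argument for sequential coding (Nair and Evans, 2004). Lemma A.4 uses the energy-increment idea familiar from regularity lemmas.

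## 3 Problem

We describe the model (§3.1), state the problem (§3.2), and give the optimal rate (§3.3).

### 3.1 Background: Training Through a Frozen Network

Fix $L\ge1$ and $\mu>0$. An *instance* of width $d$ consists of matrices $W_0,\dots,W_L\in\mathbb R^{d\times d}$ of operator norm at most $1$, and a target $y\in\mathbb R^d$ with $|y|\le1$. With $M=W_L\cdots W_0$, the goal is to find

$$\theta^*=\arg\min_\theta\ \tfrac12|M\theta-y|^2+\tfrac\mu2|\theta|^2 .$$

The condition number is at most $\kappa=1+1/\mu$. Put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{so that}\qquad(1-\rho)^2=4\mu\rho .$$

With exact tensors, Chebyshev iteration reduces the squared error at the rate $\rho^2$ per step.

Layer $i$ knows $W_i$, and layer $L$ also knows $y$. For $1\le i\le L$, the forward tensor $v_i$ goes from layer $i-1$ to layer $i$, and the backward tensor $dv_i$ goes the opposite way. One *step* produces

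$$v_1,\dots,v_L,dv_L,\dots,dv_1$$

in this order. We number these tensors $j=1,\dots,n$, where $n=2L$.

A *schedule* $\pi$ gives tensor $j$ a precision $b_j(t)\in[0,\infty)$ in step $t$. It is fixed in advance and does not depend on $d$. A *static assignment* has $b_j(t)=b_j>0$ for all $t$. We write $q_j(t)=4^{-b_j(t)}$ and $q_j=4^{-b_j}$.

An *algorithm* may fill tensor $j$ in step $t$ with any string of $\lfloor b_j(t)d\rfloor$ bits. The string is a measurable function of the sender's data, of shared randomness, and of all strings that the sender has seen. After $T$ steps, layer $0$ outputs an estimate $\hat\theta$ in the same way.

### 3.2 The Tradeoff Problem

The best error that $\pi$ permits is

$$\mathrm{err}_{T,d}(\pi)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E|\hat\theta-\theta^*|^2 .$$

**Problem 3.1.** Determine how fast $\mathrm{err}_{T,d}(\pi)$ decays in $T$ when $d$ is large, and find the $\pi$ with the fastest decay under a budget of bits.

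### 3.3 The Optimal Rate

For a static assignment, define

$$F_j(w)=\frac{1-q_j}{1-q_jw},\qquad\Phi(w)=w\prod_{j=1}^nF_j(w).$$

Suppose that each attempt to send tensor $j$ fails with probability $q_j$, and that each failure costs one step. Then $\Phi$ is the probability generating function of the duration of a round trip. It increases from $1$ to $\infty$ on $[1,1/\max_jq_j)$, so there is a unique $\Lambda=\Lambda(\pi)>1$ in this interval with

$$\rho^2\,\Phi(\Lambda)=1.\tag{1}$$

**Theorem 3.2.** *Fix $L$, $\mu$ and a static assignment $\pi$. For every $\lambda\in(1,\Lambda)$ there is a constant $C$ such that, for all $T\ge1$,*

$$\tfrac12\rho^6(1-\rho)^2\,\Lambda^{-T}\ \le\ \liminf_{d\to\infty}\mathrm{err}_{T,d}(\pi)\ \le\ \limsup_{d\to\infty}\mathrm{err}_{T,d}(\pi)\ \le\ C\lambda^{-T}.$$

Both bounds view training as solving a cyclic system

$$z_j=\rho_jR_jz_{j-1}+[j=L+1]\,a\quad(1\le j\le n),\qquad z_0=z_n.\tag{2}$$

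Here the $R_j$ are orthogonal, $|a|\le1$, $\rho_{L+1}=\rho$, and all other $\rho_j$ equal $1$. The bracket is an indicator. The system has a unique solution, and $|z_j|\le1/(1-\rho)$.

The lower bound holds for all schedules. Define $\Delta_j(0)=\rho^2/2$ for $1\le j\le n$, and for $t\ge1$ put

$$\Delta_j(t)=q_j(t)\,\Delta_j(t-1)+(1-q_j(t))\,\rho_j^2\,\Delta_{j-1}(t),\qquad\Delta_0(t)=\Delta_n(t-1).\tag{3}$$

**Theorem 3.3.** *For every schedule $\pi$ and every $T\ge1$,*

$$\liminf_{d\to\infty}\mathrm{err}_{T,d}(\pi)\ \ge\ \rho^2(1-\rho)^2\,\Delta_n(T).$$

*Proof sketch.* Take random projections as the end layers and random rotations in between. Measure progress by the distance from $z_j$ to the best low-dimensional subspace determined by the strings exchanged on its link.

First we show that the receiver's private weights cannot improve on this subspace, even though $z_j$ depends on those weights. It follows that each newly learned part of $z_{j-1}$ points in a direction that the receiving layer could not anticipate. That layer's earlier strings say almost nothing about its matrix in this direction, so the image is nearly a fresh Gaussian vector. The layer must therefore encode a Gaussian random walk causally, and the entropy power inequality gives (3). Appendix A has the full proof. ∎

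To deduce the first inequality of Theorem 3.2, put $\varphi_j=F_j(\Lambda)>1$, $g_1=\Lambda$, and $g_j=\rho_j^2$ for $j>1$. Equation (1) says that $\prod_jg_j\varphi_j=1$. Hence there are positive weights with

$$\alpha_j=g_j\varphi_j\alpha_{j-1},\qquad\alpha_0=\alpha_n=\rho^4/2.\tag{4}$$

They satisfy $\alpha_j\le\alpha_n\Phi(\Lambda)=\Delta_j(0)$. The numbers $\alpha_j\Lambda^{-t}$, $1\le j\le n$, solve recursion (3), because $q_j\Lambda+(1-q_j)/\varphi_j=1$. Its coefficients are nonnegative, so $\Delta_n(T)\ge\alpha_n\Lambda^{-T}$, as required.

## 4 Algorithm

We write the problem in the form (2) (§4.1), and then solve (2) with rounded tensors (§4.2).

### 4.1 Reflections for Acceleration

**Lemma 4.1.** *Let $\Pi,\Pi'$ be orthogonal projections, let $\bar y$ lie in the range of $\Pi'$, and put $\vartheta=(\Pi\Pi'\Pi+\mu I)^{-1}\Pi\bar y$. The unique solution of $z=\bar y-\rho(2\Pi'-I)(2\Pi-I)z$ satisfies*

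$$z=\frac\vartheta2+\frac{\bar y-\Pi'\vartheta}{1-\rho},\qquad\vartheta=\frac{4\rho}{1+\rho}\,\Pi z .$$

*Proof.* Put $r=\bar y-\Pi'\vartheta$ and $z=\vartheta/2+r/(1-\rho)$. We have $\Pi\vartheta=\vartheta$, $\Pi'r=r$ and $\Pi r=\mu\vartheta$. Since $\mu=(1-\rho)^2/(4\rho)$, it follows that $\Pi z=(1+\rho)\vartheta/(4\rho)$. Hence $(2\Pi-I)z=\vartheta/(2\rho)-r/(1-\rho)$, and

$$\bar y-\rho(2\Pi'-I)(2\Pi-I)z=\bar y-\Pi'\vartheta+\frac\vartheta2+\frac{\rho r}{1-\rho}=z .$$

Uniqueness holds because $\rho<1$. ∎

To apply the lemma, enlarge $\mathbb R^d$ to $\mathbb R^d\oplus(\mathbb R^d)^{L+1}$. Call the first block the *wire*, and give each layer one of the remaining *local* blocks. Let $J$ be the inclusion of the wire, and let $S=2JJ^\top-I$. Let $O_i$ act on the wire and on local block $i$ by the orthogonal matrix

$$\begin{pmatrix}W_i&(I-W_iW_i^\top)^{1/2}\\(I-W_i^\top W_i)^{1/2}&-W_i^\top\end{pmatrix},$$

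and as the identity elsewhere. Each local block is used once in $O=O_L\cdots O_0$, so $J^\top OJ=M$. In (2), take $a=O_L^\top Jy$ and

$$R_1=O_0SO_0^\top,\qquad R_{L+1}=-O_L^\top SO_L,\qquad R_{i+1}=O_i,\quad R_{n+1-i}=O_i^\top\quad(1\le i<L).$$

Then $O_0^\top z_n$ is the vector $z$ of Lemma 4.1 for $\Pi=JJ^\top$, $\Pi'=O^\top\Pi O$ and $\bar y=O^\top Jy$. Here $\vartheta=J\theta^*$, so

$$\theta^*=\frac{4\rho}{1+\rho}J^\top O_0^\top z_n.\tag{5}$$

### 4.2 Error Feedback for Handling Rounding

**Lemma 4.2.** *Let $4^{-b}<q<1$. There is $\gamma<1$ such that, for all large $d$, some quantizer $\mathcal Q$ on $\{e\in\mathbb R^d:|e|\le d\}$ uses $\lfloor bd\rfloor$ bits and shared randomness, and satisfies*

$$\mathbb E\,\mathcal Q(e)=(1-q)e,\qquad\mathbb E|\mathcal Q(e)-(1-q)e|^2\le\gamma q(1-q)|e|^2+d^{-2},\qquad|\mathcal Q(e)|\le|e|+1 .$$

*Proof.* Choose $b'<b$ with $4^{-b'}<q$. Draw $2^{\lfloor b'd\rfloor}$ independent uniform unit vectors, and send the index of the vector $c$ most aligned with $e$. By symmetry, $\mathbb Ec=\zeta_d\,e/|e|$ for a scalar $\zeta_d$. A spherical cap with cosine $x\in(0,1)$ has measure $(1-x^2)^{d/2+o(d)}$, so $\zeta_d^2\to1-4^{-b'}$.

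With $O(\log d)$ further bits, send an independent unbiased rounding $\hat r$ of $|e|$ to an adjacent multiple of $1/d$. Set $\mathcal Q(e)=(1-q)\hat rc/\zeta_d$ and $\mathcal Q(0)=0$. For large $d$ we have $1-q\le\zeta_d$, and the variance is at most $(1-q)^2(\zeta_d^{-2}-1)|e|^2+d^{-2}$. Finally, $\lim(\zeta_d^{-2}-1)<q/(1-q)$. ∎

Here and in Appendix B, increase each $q_j$ slightly, and recompute $\Lambda$ and the quantities in (4). By continuity we can keep $\Lambda>\lambda$. Let $\mathcal Q_j$ apply Lemma 4.2 to the wire, with fresh randomness at each use, and multiply the local blocks by $1-q_j$.

**Algorithm 1: Training with reflections and error feedback**

1. Set $c_j(0)=0$ for all $j$, and $m_n(0)=0$. Write $m_0(t)=m_n(t-1)$.
2. For $t=1,\dots,T$ and $j=1,\dots,n$, compute
$$\begin{aligned}x_j(t)&=\rho_jR_jm_{j-1}(t)+[j=L+1,\ t=1]\,a, & e_j(t)&=c_j(t-1)+x_j(t),\\ m_j(t)&=\mathcal Q_j(e_j(t)), & c_j(t)&=e_j(t)-m_j(t).\end{aligned}$$
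3. Output $\hat\theta=\frac{4\rho}{1+\rho}J^\top O_0^\top\sum_{t\le T}m_n(t)$.

Only the wire block of $m_j(t)$ is transmitted, and layer $i$ maintains local block $i$ of every vector. This is possible because $R_j$ mixes the wire only with the local block of the sender of tensor $j$, and multiplies the other local blocks by signs. For fixed $T$, all norms are bounded independently of $d$, so the quantizers are defined when $d$ is large.

**Theorem 4.3.** *For a static assignment and $\lambda\in(1,\Lambda(\pi))$, Algorithm 1 satisfies $\mathbb E|\hat\theta-\theta^*|^2\le C\lambda^{-T}+o(1)$ as $d\to\infty$ with $T$ fixed, uniformly over instances. The constant $C$ does not depend on $T$.*

*Proof sketch.* Each rounding error circulates through the network and causes further rounding errors. With time weighted by $\Lambda^t$, an exact identity shows that one unit of noise causes at most $\gamma<1$ further units, whatever the $R_j$ are. The total weighted noise is therefore bounded. Appendix B has the full proof. ∎

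This gives the last inequality of Theorem 3.2.

## 5 Consequences for Precision Assignments

We now answer three questions in the model of §3. How much does an assignment slow training down? Which static assignment is best? What can a changing assignment gain?

### 5.1 The Slowdown of an Assignment

By Theorem 3.2, reaching error $\varepsilon$ at large width takes $(1+o(1))\ln(1/\varepsilon)/\ln\Lambda$ steps as $\varepsilon\to0$. The corresponding count for exact Chebyshev iteration is $T_\infty(\varepsilon)=\ln(1/\varepsilon)/\ln\rho^{-2}$. We call the ratio $\ln\rho^{-2}/\ln\Lambda$ the *slowdown*.

**Corollary 5.1.** *The slowdown of a static assignment is at least*

$$\tau(\pi)=1+\sum_{j=1}^{2L}\frac1{4^{b_j}-1},$$

*and it tends to $\tau(\pi)$ as $\kappa\to\infty$.*

*Proof.* The slowdown equals $\ln\Phi(\Lambda)/\ln\Lambda$, and $\Phi$ generates a distribution of mean $\tau$. Jensen's inequality gives $\Phi(\Lambda)\ge\Lambda^\tau$. As $\kappa\to\infty$ we have $\Lambda\to1$, and the ratio tends to $\Phi'(1)=\tau$. ∎

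For $L=100$, using $8$, $4$ or $2$ bits everywhere gives $\tau\approx1.003$, $1.78$ or $14.3$, respectively.

### 5.2 The Best Static Assignment

**Corollary 5.2.** *Among static assignments with $\sum_jb_j\le nb$, the uniform assignment $b_j=b$ uniquely maximizes $\Lambda$. If only two precisions are available, then $\Lambda$ depends only on the number of low-precision tensors, and strictly decreases with that number.*

*Proof.* For $w>1$ and $4^{b_j}>w$,

$$\ln F_j(w)=\sum_{k\ge1}\frac{w^k-1}{k}\,4^{-kb_j}.$$

This is strictly convex and decreasing in $b_j$. Passing from any other feasible $\pi$ to the uniform assignment therefore lowers $\Phi$ at $w=\Lambda(\pi)$, and so raises the root of (1). The second claim follows from symmetry and monotonicity. ∎

Thus all low-precision tensors have the same cost, regardless of their depth or direction. This is a rigorous counterpart of the assumption behind the heuristic of Lee, Sharma and Aiken.

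The proof of Theorem 4.3 also applies unchanged to rectangular layers, as all widths grow. Demoting the largest tensors first meets a budget with the fewest demotions, so it maximizes the rate guaranteed for Algorithm 1. Our matching lower bound requires equal widths.

### 5.3 Assignments That Change During Training

Let $\mathcal B(\varepsilon)$ be the infimum of $\sum_{t\le T}\sum_jb_j(t)$ over all $T$ and all schedules with $\limsup_d\mathrm{err}_{T,d}\le\varepsilon$.

**Corollary 5.3.** *For every $L$ and $\mu$,*

$$\liminf_{\varepsilon\to0}\frac{\mathcal B(\varepsilon)}{T_\infty(\varepsilon)}\ \ge\ \Big(L-\frac12\Big)\log_2\frac{2L}{\ln2L}.$$

*For fixed $\mu$ and $L\to\infty$, a uniform static assignment gives*

$$\limsup_{\varepsilon\to0}\frac{\mathcal B(\varepsilon)}{T_\infty(\varepsilon)}\le(1+o(1))\,L\log_2L .$$

*Proof.* Take a schedule of total cost $\mathcal B$. Lay out intervals of lengths $b_j(t)$ in reverse chronological order, and label each with its index $j$. Place Poisson points of rate $\ln4$ on them. A token starts in state $n$ and scans the intervals. In state $j$, it moves to state $j-1$ (cyclically) at the next point labelled $j$. If $N$ counts its moves out of state $L+1$, then (3) gives

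$$\Delta_n(T)=\tfrac12\rho^2\,\mathbb E\rho^{2N}\ge\tfrac12\rho^{2+2\mathbb EN}.$$

By Theorem 3.3, error $\varepsilon$ requires $\mathbb EN\ge T_\infty(\varepsilon)-O(1)$.

Cut the line into windows of length $nh$, where $4^h=n/\ln n$. After one counted move, a second one in the same window requires a further point of every label. By concavity of $x\mapsto\ln(1-4^{-x})$, this has conditional probability at most $(1-4^{-h})^n\le1/n$. Each window thus contributes at most $n/(n-1)$ to $\mathbb EN$. Hence

$$\mathbb EN\le\Big(\frac{\mathcal B}{nh}+1\Big)\frac n{n-1},$$

which proves the lower bound.

For the upper bound, take $4^{b_j}=n\ln n$. Since $\Lambda\le\rho^{-2}$, we have $\prod_jF_j(\Lambda)\to1$ as $L\to\infty$, so the slowdown tends to $1$. One step costs $L\log_2(n\ln n)$. ∎

Static assignments can nevertheless be far from optimal under a tight budget per step. Fix $\mu$ and the average precision $b$, and let $L$ grow. By Corollaries 5.1 and 5.2, every static assignment has slowdown at least $1+2L/(4^b-1)$.

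A schedule can instead spread each step of the scheme in the last proof over $O(\log L)$ steps. In each of them, it gives that scheme's precision to one consecutive group of tensors and no bits to the rest. Its slowdown is only $O(\log L)$.

## 6 Limitations and Future Work

Our results concern worst-case quadratic problems with frozen linear layers. Any larger class of problems inherits the lower bound, but we do not claim a matching algorithm for nonlinear layers or stochastic minibatches.

The width tends to infinity first, and we give no explicit threshold for it. Algorithm 1 uses exponentially large codebooks and keeps $O(L)$ exact vectors per layer, so it is not a practical method as it stands.

The exact rate remains open for unequal widths, for bounded local memory, and for precisions chosen from the data during training, as in promotion on overflow.

## Appendix A. Problem: Deferred Proof

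We prove Theorem 3.3. The parameters $L,\mu,T,\pi$ are fixed, and all other objects are sequences indexed by $d$. A random subspace is *small* if its dimension is bounded independently of $d$. We write $P_V$ for the projection onto $V$, $P_V^\perp=I-P_V$, $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}$, and $\mathsf d_W$ for the quadratic Wasserstein distance.

### A.1 The hard instance

A *uniform rotation* is a Haar element of $SO(d)$. A *uniform reflection* is a Haar conjugate of a diagonal $\pm1$ matrix whose trace has absolute value at most $1$.

Fix a unit vector $y$. Let $W_0,W_L$ be uniformly random orthogonal projections of rank $\lfloor d/2\rfloor$, and let $W_1,\dots,W_{L-1}$ be uniform rotations, all independent. In this appendix, (2) is a system in $\mathbb R^d$ with $a=W_Ly$ and

$$R_1=2W_0-I,\qquad R_{L+1}=I-2W_L,\qquad R_{i+1}=W_i,\quad R_{n+1-i}=W_i^\top\quad(1\le i<L).$$

Put $M'=W_{L-1}\cdots W_1$. Lemma 4.1 applies with $\Pi=W_0$, $\Pi'=M'^\top W_LM'$ and $\bar y=M'^\top W_Ly$. In that lemma we then have $z=z_n$ and $\vartheta=\theta^*$.

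By fixing the shared randomness, choose deterministic algorithms whose average error on this distribution is at most $\mathrm{err}_{T,d}+1/d$. We may assume $|\hat\theta|\le1/\mu$, since $|\theta^*|\le1/\mu$. Pass to a subsequence on which $\mathrm{err}_{T,d}$ tends to its lower limit. Below, $\lim$ is taken along a fixed nonprincipal ultrafilter on this subsequence, so every bounded sequence has a limit.

We use two standard facts.

- **(F1)** A set of layers and its complement have independent weights given all strings exchanged between them so far. Indeed, consistency with these strings is a separate condition on each side's weights.
- **(F2)** Conditioning on $O(d)$ bits changes a law by relative entropy $O(d)$ on average. Indeed, conditioning on an event of probability $p$ gives a density at most $1/p$.

Suppose tensor $j$ is $v_i$ or $dv_i$. Its link separates the *left* layers $0,\dots,i-1$ from the *right* layers $i,\dots,L$. Put $M_\ell=W_{i-1}\cdots W_1$ and $M_r=W_{L-1}\cdots W_i$. The left side knows the uniform reflection $M_\ell(2W_0-I)M_\ell^\top$. The right side knows the uniform reflection $M_r^\top(2W_L-I)M_r$ and the vector $y'=M_r^\top W_Ly$.

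Let $A$ be the reflection of the side that sends tensor $j$, and $B$ that of the side that receives it. Solving (2) gives

$$z_j=\sum_{k\ge0}(-\rho)^k(AB)^ky'\ \ \text{(backward)},\qquad z_j=\sum_{k\ge0}(-\rho)^k(AB)^kAy'\ \ \text{(forward)}.\tag{6}$$

The *transcript* $\mathcal T$ at $(j,t)$ consists of all strings on this link, in both directions, up to and including tensor $j$ of step $t$. It is empty for $t=0$. An object is *public* at $(j,t)$ if it is a function of $\mathcal T$. It is *receiver-known* if it is a function of $\mathcal T$, the receiving side's weights, and independent auxiliary randomness. Our measure of progress is

$$D_j(t)=\inf\big\{\lim\mathbb E\,\mathrm{dist}^2(z_j,V):\ V\text{ is small and public at }(j,t)\big\}.$$

### A.2 Random orthogonal matrices

We use the transport inequality on $SO(m)$ for $m\ge3$: any law $\nu'$ can be coupled to Haar measure with mean squared Frobenius distance at most $C\,\mathrm{KL}(\nu'\|\mathrm{Haar})/m$, for an absolute constant $C$. It follows from the logarithmic Sobolev inequality on $SO(m)$ (Meckes, 2019, Chapter 5) and the theorem of Otto and Villani (2000).

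**Lemma A.1.** *Let $R$ be a uniform rotation or reflection, and let $V$ be small and deterministic. Let $\nu$ be the law of $R$ given $R|_V$. Put $K=V$ for a rotation and $K=V+RV$ for a reflection. Uniformly in the conditioning, the following hold for large $d$.*

*(a) Any law $\nu'$ can be coupled to $\nu$ with mean squared Frobenius distance at most $C'\,\mathrm{KL}(\nu'\|\nu)/d$, for an absolute constant $C'$.*

*(b) If $\tilde R\sim\nu$ and $p$ is fixed, then $\mathsf d_W\big(\tilde Rp,\ \mathcal N(0,|p|^2I/d)\big)\le2|P_Kp|+o(|p|)$.*

*Proof.* Fix $R_*$ in the support of $\nu$, and let $Q$ be Haar on $SO(K^\perp)$, extended by the identity on $K$. By invariance, $\nu$ is the law of $R_*Q$ for a rotation, and of $QR_*Q^\top$ for a reflection. Both maps are $2$-Lipschitz in $Q$. Lifting the density $d\nu'/d\nu$ to $SO(K^\perp)$ and applying the transport inequality proves (a).

For (b), first let $p\perp K$ be a unit vector. For a rotation, $\tilde Rp$ is uniform on a unit sphere of bounded codimension. For a reflection, it is $\langle p,\tilde Rp\rangle p$ plus a rotationally symmetric vector in $(K+\mathbb Rp)^\perp$. The coefficient tends to $0$ in $L^2$, since $R_*$ has bounded trace on $K^\perp$. In both cases, $\tilde Rp$ is within $o(1)$ of $\mathcal N(0,I/d)$. For general $p$, split off $P_Kp$. ∎

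**Lemma A.2.** *Fix $k\ge1$. Let $R$ be a uniform reflection, let $H_1,\dots,H_{k-1}$ be deterministic orthogonal matrices of trace $o(d)$, and let $u,v$ be deterministic unit vectors. Then*

$$\mathbb E\langle u,RH_{k-1}R\cdots H_1Rv\rangle^2\to0 .$$

*Proof.* Put $p_1=v$, $f_i=Rp_i$ and $p_{i+1}=H_if_i$. Let $K_i$ be the span of $p_1,f_1,\dots,p_{i-1},f_{i-1}$. We show by induction that $P_{K_i}p_i\to0$ in $L^2$. This is trivial for $i=1$.

Suppose it holds for $i$. Expose $f_1,\dots,f_{i-1}$ in order. By Lemma A.1(b), $f_i$ is within $o(1)$ in $L^2$ of an $\mathcal N(0,I/d)$ vector independent of them. Hence both $f_i$ and $H_if_i$ have vanishing projection onto $K_i+\mathbb Rp_i$. Also $\langle f_i,H_if_i\rangle\to0$, by the trace assumption. Together these give the claim for $i+1$.

The Gaussian approximation of $f_k$ now gives $\langle u,f_k\rangle\to0$. ∎

Since the deterministic sequences in Lemma A.2 are arbitrary, the convergence is uniform over them, given a common $o(d)$ bound on the traces. We may therefore apply the lemma conditionally.

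### A.3 What the receiver knows

**Lemma A.3.** *Fix $(j,t)$ and $\eta>0$. There is a small public subspace $V$ such that $\lim\mathbb E\langle u,z_j\rangle^2\le\eta$ for every receiver-known $u\perp V$ with $|u|\le1$.*

*Proof.* By (F2) and Lemma A.1(a), the sending side can use auxiliary randomness to construct $\tilde A$ that is a uniform reflection given $\mathcal T$, with $\mathbb E\|A-\tilde A\|_F^2=O(1)$. The receiving side constructs $\tilde B$ in the same way. By (F1), the two sides' objects are independent given $\mathcal T$.

Let $V$ be spanned by the top $r$ eigenvectors of $\mathbb E[(A-\tilde A)^2+y'y'^\top\mid\mathcal T]$. This matrix has expected trace $O(1)$. Conditional independence gives

$$\mathbb E|(A-\tilde A)u|^2=O(1/r),\qquad\text{and, for a backward tensor,}\quad\mathbb E\langle u,y'\rangle^2=O(1/r).\tag{7}$$

Let $u_0=u$, $u_1=Au$, $u_2=BAu$, and so on. Define $\tilde u_m$ in the same way from $\tilde A$ and $\tilde B$. The side that *acts next* at $m$ is the sender for even $m$, and the receiver for odd $m$.

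*Claim.* If $m\ge1$, and $\Gamma$ is a matrix known to the side that acts next at $m$ with $\|\Gamma\|_F\le1$, then $\Gamma\tilde u_m\to0$ in $L^2$.

For odd $m$, condition on $\mathcal T$ and the receiver's objects. Then $\Gamma,\tilde B,u$ are fixed and $\tilde A$ is uniform. Apply Lemma A.2 to each row of $\Gamma$.

For $m=2k$, write $\Omega=(\tilde B\tilde A)^k$. Let $\Sigma$ be the conditional mean of $\Omega^\top\Gamma^\top\Gamma\Omega$ given $\mathcal T$ and the receiver's objects. Take two copies of the sender's objects, independent of each other and of the receiver's objects given $\mathcal T$. Then

$$\big(\mathbb E|\Gamma\Omega u|^2\big)^2=\big(\mathbb E\,u^\top\Sigma u\big)^2\le\mathbb E\operatorname{tr}\Sigma^2=\mathbb E\|\Gamma_1\Omega_1\Omega_2^\top\Gamma_2^\top\|_F^2,$$

where

$$\Omega_1\Omega_2^\top=\tilde B\tilde A_1\cdots\tilde B\,(\tilde A_1\tilde A_2)\,\tilde B\cdots\tilde A_2\tilde B .$$

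The reflections $\tilde A_1,\tilde A_2$ are independent and uniform. Lemma A.2 with one factor, applied to each diagonal entry, shows that $\operatorname{tr}(\tilde A_1\tilde A_2)=o(d)$ in probability. Given $\mathcal T$ and the two copies, $\tilde B$ is uniform. Expand $\Gamma_1$ and $\Gamma_2$ in singular vectors and apply Lemma A.2 to $\tilde B$. The last expectation tends to $0$, which proves the claim.

By truncation, the claim also holds when $\|\Gamma\|_{\rm op}\le2$ and $\mathbb E\|\Gamma\|_F^2=O(1)$. If $X\in\{A,B\}$ acts next at $m$, then

$$u_{m+1}-\tilde u_{m+1}=X(u_m-\tilde u_m)+(X-\tilde X)\tilde u_m .$$

So (7) and the claim give $\lim\|u_m-\tilde u_m\|_{L^2}=O(r^{-1/2})$, with a constant independent of $m$.

By (6), $\langle u,z_j\rangle$ is the sum of the terms $(-\rho)^k\langle u_m,y'\rangle$, where $m=2k$ for a backward tensor and $m=2k+1$ for a forward tensor. In both cases $y'$ is known to the side that acts next at $m$. Use the claim with $\Gamma=y'^\top$ for $m\ge1$, and (7) for $m=0$. The series has uniformly geometric tails, so $\lim\|\langle u,z_j\rangle\|_{L^2}=O(r^{-1/2})$. Take $r$ large. ∎

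Call a small public subspace $V$ *$\varepsilon$-optimal* at $(j,t)$ if $\lim\mathbb E\,\mathrm{dist}^2(z_j,V)\le D_j(t)+\varepsilon^2$.

**Lemma A.4.** *Let $V$ be $\varepsilon$-optimal. Let $\Gamma$ be receiver-known, with $\|\Gamma\|_{\rm op}\le2$ and $\mathbb E\|\Gamma\|_F^2=O(1)$. Then $\lim\|\Gamma P_V^\perp z_j\|_{L^2}\le2\varepsilon$.*

*Proof.* Let $V'$ be the sum of $V$ and the subspace of Lemma A.3. Put $e=P_V^\perp z_j$ and $e'=P_{V'}^\perp z_j$. By Pythagoras and $\varepsilon$-optimality, $\lim\|e-e'\|_{L^2}\le\varepsilon$.

Let $\Sigma$ be the conditional mean of $e'e'^\top$ given $\mathcal T$ and the receiving side's weights, and let $u$ be its top unit eigenvector. Lemma A.3 applied to $P_{V'}^\perp u$ gives $\lim\mathbb E\|\Sigma\|_{\rm op}\le\eta$. For every $N>0$,

$$\mathbb E|\Gamma e'|^2\le N\,\mathbb E\|\Sigma\|_{\rm op}+4(1-\rho)^{-2}\Pr(\|\Gamma\|_F^2>N).$$

Use $|\Gamma e|\le2|e-e'|+|\Gamma e'|$. Let $\eta\to0$, and then $N\to\infty$. ∎

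### A.4 Crossing one layer

Fix $j$ and $t\ge1$. Write $\bar q_s=\prod_{r=s}^tq_j(r)$, with $\bar q_{t+1}=1$.

**Lemma A.5.** *Let $\mathcal H_1\subseteq\dots\subseteq\mathcal H_{t+1}$ and $\mathcal F_0\subseteq\dots\subseteq\mathcal F_t$ be $\sigma$-fields with $\mathcal F_s\subseteq\mathcal H_{s+1}$. For $1\le s\le t$, assume:*

- *$\mathcal F_s$ adds a string of at most $b_j(s)d$ bits to $\mathcal F_{s-1}$;*
- *$X_s\in\mathbb R^d$ is $\mathcal H_{s+1}$-measurable;*
- *$\sigma_s$ is $\mathcal F_0$-measurable and lies in a finite set independent of $d$.*

*Put $\eta_s^2=\mathbb E\,\mathsf d_W^2\big(\mathrm{Law}(X_s\mid\mathcal H_s),\mathcal N(0,\sigma_s^2I/d)\big)$. Then every small $\mathcal F_t$-measurable subspace $U$ satisfies*

$$\Big\|\mathrm{dist}\Big(\sum_sX_s,U\Big)\Big\|_{L^2}\ge\Big(\sum_s\bar q_s\,\mathbb E\sigma_s^2\Big)^{1/2}-\sum_s\eta_s-o(1).$$

*Proof.* Use optimal couplings given $\mathcal H_s$, with fresh auxiliary randomness for each $s$, to construct $Z_s$ with $\|X_s-Z_s\|_{L^2}=\eta_s$. Given $\mathcal H_s$ and $Z_1,\dots,Z_{s-1}$, its law is $\mathcal N(0,\sigma_s^2I/d)$. Put $Y_s=Z_1+\dots+Z_s$, and condition on the values of all $\sigma_s$.

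Let $\mathsf N(Y\mid\mathcal F)=\frac d{2\pi e}\exp(2h(Y\mid\mathcal F)/d)$, where $h$ is differential entropy. The entropy power inequality says that $\exp(2h/d)$ is superadditive for independent summands (Cover and Thomas, 2006, Chapter 17). Apply it given $\mathcal F_{s-1}$, and average using the convexity of $x\mapsto\ln(e^x+\sigma_s^2)$. This gives

$$\mathsf N(Y_s\mid\mathcal F_{s-1})\ge\mathsf N(Y_{s-1}\mid\mathcal F_{s-1})+\sigma_s^2 .$$

The next string lowers the entropy by at most $b_j(s)d\ln2$, so $\mathsf N(Y_s\mid\mathcal F_s)\ge q_j(s)\,\mathsf N(Y_s\mid\mathcal F_{s-1})$. By induction, $\mathsf N(Y_t\mid\mathcal F_t)\ge\sum_s\bar q_s\sigma_s^2$.

Enlarge $U$ to a fixed dimension $r\ge1$. The Gaussian maximum-entropy bound on $U$ and on $U^\perp$ gives

$$\frac{\mathsf N(Y_t\mid\mathcal F_t)}d\le\Big(\frac{\mathbb E|Y_t|^2}r\Big)^{r/d}\Big(\frac{\mathbb E\,\mathrm{dist}^2(Y_t,U)}{d-r}\Big)^{1-r/d}.$$

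Hence $\mathbb E\,\mathrm{dist}^2(Y_t,U)\ge\sum_s\bar q_s\sigma_s^2-o(1)$. Average over the $\sigma_s$ and apply the triangle inequality. ∎

Put $D^-(s)=D_{j-1}(s)$ for $j>1$, and $D^-(s)=D_n(\max\{s-1,0\})$ for $j=1$.

**Lemma A.6.** *We have*

$$D_j(t)\ge\rho_j^2\Big(\bar q_1D^-(0)+\sum_{s=1}^t(1-q_j(s))\,\bar q_{s+1}D^-(s)\Big).$$

*Proof.* Consider the layer that sends tensor $j$. Its weights are equivalent to $R=R_j$, which is a uniform rotation or reflection. Let $\mathcal W$ denote the weights of all other layers.

Call tensor $j$ of step $s$ *output $s$*, and call the tensor produced just before it *input $s$*. For $j=1$, input $1$ is empty. The terms "public at time $s$" and "receiver-known at time $s$" refer to the input link up to input $s$, as in the definition of $D^-(s)$.

Let $\mathcal V_s$ list the strings that the layer has sent or received before input $s$. The order of the tensors gives three facts.

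1. $\mathcal V_s$ contains the transcript at time $s-1$, and is receiver-known at that time.
2. The transcript at time $s$ is a function of $(\mathcal W,\mathcal V_s)$.
3. The transcript at $(j,t)$ is receiver-known at time $t$. It is also a function of $\mathcal W$ and outputs $1,\dots,t$.

*Step 1: decomposing the signal.* Choose subspaces $V_s$ that are $\varepsilon$-optimal for $z_{j-1}$ at times $s=0,\dots,t$. By taking sums, assume $y\in V_0\subseteq\dots\subseteq V_t$. Put

$$e_s=P_{V_s}^\perp z_{j-1},\qquad p_s=e_{s-1}-e_s .$$

The vectors $p_1,\dots,p_t,e_t$ are orthogonal and sum to $e_0$. Below, the constants in $O(\varepsilon)$ depend only on $t$ and $\rho$.

Let $U$ be small and public at $(j,t)$, and put $U'=U+RV_0+\mathbb Ry$. For $j=L+1$, the source $a=(y-Ry)/2$ lies in $U'$. Thus, for every $j$,

$$\mathrm{dist}(z_j,U)\ge\rho_j\,\mathrm{dist}(Re_0,U').$$

By fact 3, Lemma A.4 applies to $\Gamma=P_{U'}R$ at time $t$. It gives $\lim\|P_{U'}Re_t\|_{L^2}\le2\varepsilon$. Expanding $|e_0|^2-|P_{U'}Re_0|^2$, we obtain

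$$\lim\mathbb E\,\mathrm{dist}^2(Re_0,U')\ge D^-(t)+\lim\mathbb E\,\mathrm{dist}^2\Big(\sum_sRp_s,U'\Big)-O(\varepsilon).\tag{8}$$

*Step 2: revealing the coefficients.* Choose an orthonormal basis of $V_s\cap V_{s-1}^\perp$ that is public at time $s$. Round the coordinates of $p_s$ in this basis to a finite grid independent of $d$, obtaining $\bar p_s$ with $|\bar p_s-p_s|\le\varepsilon$. Let $\chi$ list the rounded coordinates for all $s$. It has entropy $O(1)$. Define

$$\mathcal H_s=\sigma(\mathcal W,\mathcal V_s,R|_{V_{s-1}},\chi),\qquad\mathcal F_s=\sigma(\mathcal W,R|_{V_0},\chi,\text{outputs }1,\dots,s),$$

and let $\mathcal H_{t+1}$ be generated by all the weights. By fact 2, $\bar p_s$ is $\mathcal H_s$-measurable. The hypotheses of Lemma A.5 hold for $X_s=R\bar p_s$, $\sigma_s=|\bar p_s|$ and the subspace $U'$.

*Step 3: the increments are nearly Gaussian.* Fix $s$, and let $\nu$ and $K$ be as in Lemma A.1 for $V_{s-1}$. By (F2) and the chain rule for relative entropy, the law of $R$ given $(\mathcal V_s,R|_{V_{s-1}})$ has mean relative entropy $O(d)$ from $\nu$.

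Lemma A.1(a) therefore gives a matrix $\tilde R$ with conditional law $\nu$ and $\mathbb E\|R-\tilde R\|_F^2=O(1)$. It is built from $R$, $\mathcal V_s$ and auxiliary randomness. By fact 1, both $R-\tilde R$ and $P_K$ are receiver-known at time $s-1$, and hence at time $s$. Applying Lemma A.4 to $e_{s-1}$ and to $e_s$ gives

$$\lim\|(R-\tilde R)\bar p_s\|_{L^2}=O(\varepsilon),\qquad\lim\|P_K\bar p_s\|_{L^2}=O(\varepsilon).\tag{9}$$

By (F1), the conditional law of $\tilde R$ is still $\nu$ if we also condition on $\mathcal W$. Conditioning further on $\chi$ changes it by mean relative entropy $O(1)$. By Lemma A.1(a), this changes the law of $\tilde R\bar p_s$ by $O(1/d)$ in mean squared Wasserstein distance. Lemma A.1(b) and (9) now give $\lim\eta_s=O(\varepsilon)$.

*Step 4: summing.* We have $\lim\mathbb E\sigma_s^2=D^-(s-1)-D^-(s)+O(\varepsilon)$. Combine (8) with Lemma A.5, let $\varepsilon\to0$, and take the infimum over $U$:

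$$D_j(t)\ge\rho_j^2\Big(D^-(t)+\sum_{s=1}^t\bar q_s\big(D^-(s-1)-D^-(s)\big)\Big).$$

Summation by parts gives the stated form. ∎

### A.5 Proof of Theorem 3.3

At time $0$, public subspaces are deterministic. Condition on the right side's weights and apply Lemma A.2 to the left reflection. It shows that the terms of each series in (6) are asymptotically orthogonal to one another. It also shows that every term containing the left reflection is asymptotically orthogonal to any small deterministic subspace.

Since $|y'|^2\to1/2$, we get $D_j(0)\ge1/2$ for forward tensors, from the term $k=0$. We get $D_j(0)\ge\rho^2/2$ for backward tensors, from the term $k=1$. In particular, $\rho_j^2D^-(0)\ge\rho^2/2$ for every $j$. Unrolling (3) in $t$ and comparing it with Lemma A.6 gives, by induction in the order of production,

$$D_j(t)\ge\Delta_j(t).\tag{10}$$

It remains to relate $D_n$ to the error of $\hat\theta$. Append a step $T+1$ with $b$ bits per element in every tensor. Layer $0$ sends $\hat\theta$, the middle layers apply $W_i$, the last layer maps its input $x$ to $W_L(y-x)$, and the middle layers apply $W_i^\top$. Each result is rounded to a net of a fixed ball. The rounding errors tend to $0$ as $b\to\infty$, uniformly in $d$.

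The final $v_1$ and $dv_1$ approximate $\hat\theta$ and $\bar y-\Pi'\hat\theta$, and their span is public at $(n,T+1)$. By Lemma 4.1,

$$\Big|z_n-\frac{\hat\theta}2-\frac{\bar y-\Pi'\hat\theta}{1-\rho}\Big|=\Big|\Big(\frac I2-\frac{\Pi'}{1-\rho}\Big)(\theta^*-\hat\theta)\Big|\le\frac{|\hat\theta-\theta^*|}{1-\rho}.$$

Inequality (10) holds for every algorithm and schedule, including the extended one. Therefore

$$\frac{\lim\mathbb E|\hat\theta-\theta^*|^2}{(1-\rho)^2}+o_{b\to\infty}(1)\ \ge\ D_n(T+1)\ \ge\ \Delta_n(T+1)\ \ge\ (1-4^{-b})^n\rho^2\Delta_n(T).$$

Letting $b\to\infty$ proves the theorem. ∎

## Appendix B. Algorithm: Deferred Proof

We prove Theorem 4.3, with $q_j$ and $\Lambda$ adjusted as in §4.2. Write

$$m_j(t)=(1-q_j)e_j(t)+\xi_j(t).$$

The $\xi_j(t)$ are martingale differences in the order of production. By Lemma 4.2, there is a common $\gamma<1$ with

$$\mathbb E|\xi_j(t)|^2\le\gamma q_j(1-q_j)\,\mathbb E|e_j(t)|^2+d^{-2}.\tag{11}$$

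For a fixed instance, Algorithm 1 is a deterministic, time-invariant linear system driven by $a$ and these noises.

Identify a sequence $f$ with $\sum_tf(t)w^t$, and put $\|f\|^2=\sum_t\Lambda^t|f(t)|^2$. By Parseval's identity, this is the mean of $|f(w)|^2$ on the circle $|w|^2=\Lambda$. Let $G_1=wR_1$ and $G_j=\rho_jR_j$ for $j>1$, so that $\|G_jf\|^2=g_j\|f\|^2$. Apart from the source $a$, the system is

$$m_j=F_j\Big(G_jm_{j-1}+\frac{1-w}{1-q_j}\,\xi_j\Big),\qquad e_j=\frac{m_j-\xi_j}{1-q_j},\tag{12}$$

where indices are now read modulo $n$.

One turn of the cycle multiplies by $\rho\Phi(w)$ and an orthogonal matrix. For $|w|^2\le\Lambda$, the strict Jensen inequality gives

$$\rho|\Phi(w)|\le\rho\,\Phi(\sqrt\Lambda)<\rho\,\Phi(\Lambda)^{1/2}=1 .$$

So every response to a unit impulse at time $0$ has norm bounded independently of $d$ and of the instance. Define $\beta_j=\varphi_j/(\alpha_j(1-q_j))$.

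**Lemma B.1.** *If the only input to (12) is a noise vector $\xi$ at tensor $k$ and time $0$, then*

$$\sum_j\beta_jq_j(1-q_j)\|e_j\|^2=\beta_k|\xi|^2 .$$

*Proof.* On the circle $|w|^2=\Lambda$,

$$|1-q_jw|^2=q_j|1-w|^2+(1-q_j)(1-q_j\Lambda).$$

Hence every $f$ of finite norm satisfies

$$\frac{q_j}{(1-q_j)^2}\|(1-w)F_jf\|^2=\|f\|^2-\frac{\|F_jf\|^2}{\varphi_j}.\tag{13}$$

Let $f_j$ solve $f_j=F_j(G_jf_{j-1}+[j=k]\xi)$. Then $m_j=(1-w)f_j/(1-q_k)$. The series $G_kf_{k-1}$ has no constant term, since it has passed through $G_1$, and so it is orthogonal to $\xi$. Multiply (13) by $\varphi_j/\alpha_j$ and use (4):

$$\frac{\varphi_jq_j}{\alpha_j(1-q_j)^2}\|(1-w)f_j\|^2=\frac{\|f_{j-1}\|^2}{\alpha_{j-1}}-\frac{\|f_j\|^2}{\alpha_j}+[j=k]\frac{\varphi_k}{\alpha_k}|\xi|^2 .$$

The sum over the cycle telescopes, giving

$$\sum_j\frac{\varphi_jq_j}{\alpha_j(1-q_j)^2}\|m_j\|^2=\frac{\varphi_k|\xi|^2}{\alpha_k(1-q_k)^2}.$$

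Finally, $m_k$ has constant term $\xi$, so $(1-q_j)^2\|e_j\|^2=\|m_j\|^2-[j=k]|\xi|^2$. Substituting,

$$\sum_j\frac{\varphi_jq_j}{\alpha_j}\|e_j\|^2=\frac{\varphi_k(1-q_k)|\xi|^2}{\alpha_k(1-q_k)^2}=\beta_k|\xi|^2 .\qquad∎$$

Now put

$$\mathcal E_T=\sum_{t\le T}\Lambda^t\sum_j\beta_jq_j(1-q_j)\,\mathbb E|e_j(t)|^2<\infty .$$

The responses to distinct martingale differences are orthogonal in $L^2$, both to one another and to the response to $a$. Lemma B.1, shifted in time, and (11) give

$$\mathcal E_T\le C_0+\sum_{t\le T}\Lambda^t\sum_k\beta_k\,\mathbb E|\xi_k(t)|^2\le C_0+\gamma\mathcal E_T+o(1),$$

where $C_0$ bounds the contribution of $a$ and does not depend on $T$. Thus $\mathcal E_T\le C_0/(1-\gamma)+o(1)$. It follows that $e_j(T)$, $m_j(T)$ and $c_j(T)$ all have second moment at most $C\Lambda^{-T}+o(1)$.

Let $\hat z_j=\sum_{t\le T}m_j(t)$. Since $\hat z_j=\sum_{t\le T}x_j(t)-c_j(T)$, these vectors satisfy (2) up to the error $-c_j(T)-[j=1]R_1m_n(T)$ in equation $j$. Going once around the cycle gives

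$$(1-\rho)\,|\hat z_n-z_n|\le|m_n(T)|+\sum_j|c_j(T)| .$$

By (5), $\mathbb E|\hat\theta-\theta^*|^2\le C\Lambda^{-T}+o(1)$, with a new constant $C$ independent of $T$. Since $\Lambda>\lambda$, this proves Theorem 4.3. ∎
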